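# An Exact Mean-Square Stabilizability Criterion for Foreseen Channel Access and Unforeseen Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that uses Aloha can draw its access slots in advance, but it cannot foresee which transmissions will fail. We determine exactly when a linear plant can be stabilized in mean square with such partial foresight. Transmissions are acknowledged, lost inputs are replaced by zero, and losses are independent given a block-stationary, weakly dependent forecast of their probabilities. The criterion holds for every pair $(A,B)$ and includes the boundary case. Consider a controllable single-input plant with eigenvalues $|\mu_1|\ge\dots\ge|\mu_n|$, no two distinct ones having a root of unity as their ratio. Under slot Aloha with access probability $\delta$ and link success probability $p$, the criterion is $|\mu_1\cdots\mu_k|^{2/k}[1-\delta+\delta(1-p)^{1/k}]<1$ for all $k$. The first condition constrains the age of information, the last involves the controllability index, and an intermediate one can be decisive. For static Poisson networks with Rayleigh fading and private schedules, we prove that slot Aloha can stabilize every loop that a fixed mixture of block and slot Aloha can stabilize at the same mean access probability. We also find the critical density of stabilizable loops in the fast-sampling limit.

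**Index Terms.** Control-communication co-design, mean-square stabilizability, age of information, random Riccati recursion, stochastic geometry.

## I. Introduction

A control loop on a random access channel misses inputs for two reasons: its controller stays silent, or the transmission is destroyed by fading and interference. The plant cannot distinguish these events, but the controller can. Its silences are decided by its own coins, and it can toss them early without changing anything that the rest of the network sees. This matters for a plant that needs several inputs to correct an error, because each input should be planned around the slots in which the later ones will be sent.

Das, Ghatak, Quan and Joseph [1] evaluate Poisson networks of such loops by two kinds of metric. One is the age of information. The other is block controllability, the occurrence of $v$ consecutive successes in a block, where $v$ is the controllability index. They show that the per-slot success probability does not determine block controllability, and they mix block and slot Aloha to balance the metrics. Behind both metrics lies a more basic question: which plants can the best controller keep stable under a given access rule?

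We answer this question for slot Aloha and, more generally, for losses that are independent given a block-stationary, weakly dependent forecast. For the single-input plants described in the abstract, the answer is

$$
\max_{1\le k\le n}\ |\mu_1\cdots\mu_k|^{2/k}\,\big[1-\delta+\delta(1-p)^{1/k}\big]<1. \tag{1}
$$

The controllability index, here $v=n$, enters through a $v$th root of the loss probability. No run length appears.

### A. Related Work

Previous thresholds for vector plants concern two extremes. When i.i.d. losses are entirely unforeseen, stabilizability is governed by a modified Riccati equation [3]–[5]. For one input, the critical loss probability is $\prod_i\max(1,|\mu_i|)^{-2}$. When losses are entirely foreseen, the problem is dual to intermittent Kalman filtering. Mo and Sinopoli [6] obtained the threshold $|\mu_1|^{-2}$ for non-degenerate systems. Park and Sahai [7] solved the general i.i.d. case through eigenvalue cycles, and Marelli *et al.* [8] allowed dependent losses. Our dependence assumption is modeled on theirs.

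Aloha over a fading link lies between these extremes. The Riccati recursion is then random, so there is no fixed-point equation to analyze as in [3]–[5]. It is also not a Kalman recursion, so it does not reduce to an observability matrix as in [6]–[8]. Ranade and Sahai [9] computed the value of side information about the actuation channel for scalar plants. We know of no earlier exact criterion for vector plants in this intermediate regime. Expectations of $k$th roots of volumes, as in (1), occur in the necessary conditions of Minero *et al.* [10] for digital channels with random rates.

Block controllability and block Aloha were studied in [2] and combined with age metrics in [1]. Etcibasi *et al.* [11] showed that the mean age does not determine the control cost.

Our proofs use Schmidt's bound on the zeros of linear recurrences [12]. Such zeros were linked to controllability under data losses in [13]. The weighted sum in Lemma 3 is in the spirit of the height functions of Eskin, Margulis and Mozes [14]. The moments of the link success probability are standard [15].

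### B. Contributions

- We compute the growth rate of the expected random Riccati recursion for invertible $A$ (Theorem 1). We deduce a necessary and sufficient condition for mean-square stabilizability of every pair $(A,B)$ under Assumption 1 below (Theorem 2). The contribution is the regime between the two extremes, for which we claim no novelty.
- For controllable acyclic plants and i.i.d. forecasts, we identify the roles of the age and of the controllability index in this condition (Corollary 1).
- We prove that block access cannot enlarge the set of stabilizable loops when the mean access probability is fixed and schedules are private (Theorem 3). This holds for every plant and every realization of the network, with no mean-field approximation.
- We determine the critical network density in the fast-sampling limit (Theorem 4). We show that the load that attains it can differ from the load that minimizes the age (Proposition 1).

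Throughout, channel access is independent of the plant and of the acknowledgments. This covers the post-controllability regime of [1] and its block/slot mixture with fixed parameters. It does not cover the transient switching between them.

## II. Network Model

The typical plant is

$$
x(t+1)=Ax(t)+G(t)Bu(t)+w(t),\qquad t\ge0, \tag{2}
$$

where $x(t)\in\mathbb R^n$ and $G(t)\in\{0,1\}$ indicates a successful transmission. The desired state is the origin. The noise is i.i.d. with mean zero and covariance $W\succ0$, and $\mathbb E\|x(0)\|^2<\infty$. The initial state, the noise and the channel are independent.

The eigenvalues of $A$, with multiplicity, are ordered as $|\mu_1|\ge\dots\ge|\mu_n|$. A star denotes the conjugate transpose, and a dagger the pseudo-inverse. We put $F=A^*$, $C=B^*$ and $0^0=1$.

### A. Propagation Model and Transmission Success

As in [1], the controllers form a static Poisson point process $\Phi$ of density $\lambda$ in the plane. The typical actuator is at distance $r_0$ from its controller and at distance $r_j$ from controller $j$. Rayleigh fading is independent across slots and links. The path-loss exponent is $\alpha>2$, the transmit power is $\xi$, the noise power is $N_o\ge0$, and the decoding threshold is $\gamma$. If the set of active interferers is $\mathcal J$, a transmission succeeds with probability

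$$
p_0\prod_{j\in\mathcal J}\big(1-f(r_j)\big),\qquad p_0=e^{-\gamma N_or_0^\alpha/\xi},\qquad f(r)=\frac{\gamma r_0^\alpha}{r^\alpha+\gamma r_0^\alpha}.
$$

Time is divided into blocks of $T$ slots. Under *mixed Aloha*, each controller draws an access level $\Delta\in[0,1]$ for each block from a fixed law with mean $\delta$. It then transmits in each slot of the block with probability $\Delta$. All draws are independent. *Slot Aloha* is the case $\Delta\equiv\delta$, and *block Aloha* is the case $\Delta\in\{0,1\}$. The mixture in [1] takes $\Delta=1$ with probability $\delta_{\rm B}$ and $\Delta=\delta_{\rm S}$ otherwise.

We write $a(t)$ for the access indicator of the typical controller. Stability is always understood conditionally on $\Phi$, and the controller knows the resulting channel statistics.

### B. Control System

**Definition 1 (Forecast).** A forecast is a random sequence $q=(q_t)_{t\ge0}$ in $[0,1]$ such that, given $q$, the variables $G(t)$ are independent with $\mathbb P(G(t)=0\mid q)=q_t$.

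Under slot Aloha, the controller's own schedule provides the forecast

$$
q_t=1-a(t)\,p,\qquad p=p(\Phi)=p_0\prod_{j}\big(1-\delta f(r_j)\big). \tag{3}
$$

A controller that ignores its schedule has the constant forecast $1-\delta p$. If all schedules are public, then $q_t=1-a(t)p_0\prod_{j\text{ active at }t}(1-f(r_j))$ is a forecast under any mixed Aloha.

**Assumption 1.** The law of $q$ is invariant under a shift by $T$ slots. There is $c\ge1$ such that, for every $j$, the joint law of $(q_t)_{t<jT}$ and $(q_t)_{t\ge jT}$ is at most $c$ times the product of their laws.

The three examples satisfy this with $c=1$. It also holds for functions of a stationary finite Markov chain.

**Definition 2 (Stabilizability).** The loop is *stabilizable* if some controller achieves $\sup_t\mathbb E\|x(t)\|^2<\infty$. The input $u(t)$ may be any measurable function of the whole forecast, the states $x(0),\dots,x(t)$, the acknowledgments $G(0),\dots,G(t-1)$, and independent randomness.

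## III. Communication-Control Co-design

The criterion compares the growth of the plant on a subspace with the contraction that the channel provides there. Fix a common multiple $d$ of $T$ and of the orders of all roots of unity that are ratios of nonzero eigenvalues of $A$. We call $A$ *acyclic* if no ratio of two distinct nonzero eigenvalues is a root of unity.

**Definition 3 (Periodic subspace).** A nonzero subspace $V\subseteq\mathbb C^n$ is *periodic* if $F^dV=V$. With $k=\dim V$, its *growth* and its *input fractions* are

$$
g(V)=\big|\det (F^d|_V)\big|^{2/(dk)},\qquad s_t(V)=\frac{\dim (CF^{d-1-t}V)}{k}\quad(0\le t<d).
$$

We extend $s_t(V)$ to all $t\ge0$ with period $d$.

For multiples $N$ of $d$, let $\pi_N(V)=\mathbb E\prod_{t<N}q_t^{s_t(V)}$. By Assumption 1, $c\,\pi_N(V)$ is submultiplicative in $N$. Fekete's lemma gives

$$
\varphi(V):=\lim_{N}\pi_N(V)^{1/N},\qquad \pi_N(V)\ge \varphi(V)^N/c. \tag{4}
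$$

For independent blocks, $\varphi(V)=\pi_d(V)^{1/d}$.

**Definition 4 (Growth factor).** The growth factor of the loop is

$$
\Gamma=\max_{V\text{ periodic}}\ g(V)\,\varphi(V), \tag{5}
$$

with $\Gamma=0$ if $A$ is nilpotent.

The maximum exists because $g(V)$ and the sequence $(s_t(V))_t$ take only finitely many values.

### A. Stabilizability Analysis

For a Hermitian matrix $P\succeq0$ and a number $q\in[0,1]$, define

$$
R_q(P)=F\big[P-(1-q)PC^*(CPC^*)^\dagger CP\big]F^*.
$$

This is one step of dynamic programming:

$$
x^*R_q(P)x=\min_u\big\{q\,(Ax)^*P(Ax)+(1-q)(Ax+Bu)^*P(Ax+Bu)\big\}. \tag{6}
$$

By (6), $R_q$ is monotone and positively homogeneous, and $0\preceq R_q(P)\preceq FPF^*$. Since infima commute, $P_i\downarrow P$ implies $R_q(P_i)\downarrow R_q(P)$. Let

$$
\mathcal R_N=R_{q_0}\circ R_{q_1}\circ\dots\circ R_{q_{N-1}}.
$$

Without noise, $x^*\mathcal R_N(I)x$ is the least value of $\mathbb E[\|x(N)\|^2\mid q]$ that can be reached from $x(0)=x$.

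Let $D_k(P)$ be the geometric mean of the $k$ largest eigenvalues of $P$. Thus $D_1(P)=\|P\|$, and we set $D_{n+1}=0$. Each $D_k$ is continuous, monotone and positively homogeneous. The first lemma evaluates $D_k$ exactly along the recursion when the terminal matrix has rank $k$.

**Lemma 1.** Let $Y\in\mathbb C^{n\times k}$ and $H_t=CF^{N-1-t}Y$. Then $\mathcal R_N(YY^*)=(F^NY)\,\Xi\,(F^NY)^*$ for a matrix $\Xi\succeq0$ with

$$
\det\Xi=\prod_{t<N}q_t^{\operatorname{rank}H_t},\qquad \operatorname{range}(I-\Xi)\subseteq\sum_{t:\,q_t<1}\operatorname{range}H_t^*.
$$

*Proof:* See Appendix A. ∎

Suppose that $Y$ has rank $k$ and range $V$. Define the volume expansion $J_N(V)\ge0$ by $J_N(V)^2=\det((F^NY)^*F^NY)/\det(Y^*Y)$. Lemma 1 gives

$$
D_k(\mathcal R_N(YY^*))=\Theta_N(V)\,D_k(YY^*),\qquad \Theta_N(V):=J_N(V)^{2/k}\prod_{t<N}q_t^{\dim(CF^{N-1-t}V)/k}. \tag{7}
$$

Take $V$ attaining (5) and $Y$ with orthonormal columns, so that $YY^*\preceq I$. Then (4) and (7) show, for every $A$, that

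$$
\mathbb E\|\mathcal R_N(I)\|\ge\Gamma^N/c\qquad\text{whenever } d\mid N. \tag{8}
$$

The matching upper bound needs two further steps. First, no subspace is asymptotically worse than the periodic ones, and this holds uniformly.

**Lemma 2.** Let $A$ be invertible and $\theta>\Gamma$. There are arbitrarily large multiples $N$ of $d$ such that $\mathbb E\,\Theta_N(V)\le\theta^N$ for every nonzero subspace $V\subseteq\mathbb C^n$.

*Proof:* See Appendix B. ∎

Second, estimates for low-rank matrices can be assembled into a Lyapunov function on the whole positive semidefinite cone.

**Lemma 3.** Fix $N$ and $\beta\ge0$. Suppose that $\mathbb E D_k(\mathcal R_N(P))\le\beta D_k(P)$ for all $k\le n$ and all $P\succeq0$ of rank at most $k$. For each $\varepsilon>0$ there are weights $b_1=1$ and $b_2,\dots,b_n>0$ such that $\mathcal L=\sum_kb_kD_k$ satisfies

$$
\mathbb E\,\mathcal L(\mathcal R_N(P))\le(\beta+\varepsilon)\,\mathcal L(P)\qquad\text{for all }P\succeq0.
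$$

*Proof:* See Appendix C. ∎

**Theorem 1.** Under Assumption 1, if $A$ is invertible, then

$$
\lim_{j\to\infty}\big(\mathbb E\|\mathcal R_{jT}(I)\|\big)^{1/(jT)}=\Gamma.
$$

*Proof:* We have $\mathcal R_N(P)\preceq\|P\|\mathcal R_N(I)$. Hence $c\,\mathbb E\|\mathcal R_{jT}(I)\|$ is submultiplicative in $j$, and the limit exists. By (8), it is at least $\Gamma$.

Let $\theta>\Gamma$ and take $N$ from Lemma 2. The hypothesis of Lemma 3 holds with $\beta=\theta^N$: for rank $k$ this follows from (7), and for smaller rank both sides vanish. Choose $\varepsilon=\theta^N$.

Now $\mathcal R_{jN}(I)=\mathcal R_N(P')$, where $P'$ depends only on $(q_t)_{t\ge N}$ and has the law of $\mathcal R_{(j-1)N}(I)$. Assumption 1 and induction give

$$
\mathbb E\|\mathcal R_{jN}(I)\|\le\mathbb E\,\mathcal L(\mathcal R_{jN}(I))\le(2c\,\theta^N)^j\,\mathcal L(I).
$$

The limit is therefore at most $(2c)^{1/N}\theta$. Let $N\to\infty$ and then $\theta\downarrow\Gamma$. ∎

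This yields the main result.

**Theorem 2 (Stabilizability criterion).** Let $(A,B)$ be any real pair, and let the forecast satisfy Assumption 1. The loop (2) is stabilizable if and only if $\Gamma<1$.

If $\Gamma<1$, then for some multiple $N$ of $T$ a linear controller with $\sup_t\mathbb E\|u(t)\|^2<\infty$ suffices. It uses only the acknowledgments, one state measurement every $N$ slots, and the forecast for the current $N$ slots.

*Proof:* See Appendix D. ∎

**Remark 1.** For a constant forecast, (5) returns the known thresholds for a single input and for invertible $B$ [4], [5]. For a forecast with values in $\{0,1\}$, replacing $V$ by the span of a dominant eigenvector of $F^d|_V$ cannot decrease $g\varphi$. Only $k=1$ then matters, and (5) takes the eigenvalue-cycle form of [7].

### B. Age and Controllability Analysis

For i.i.d. forecasts we may take $T=1$. If $A$ is also acyclic, we may take $d=1$.

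**Corollary 1.** Let $(A,B)$ be controllable with controllability index $v$. Let $A$ be acyclic and let the $q_t$ be i.i.d. Then

$$
|\mu_1|^2\,\mathbb E[q_0]\ \le\ \Gamma\ \le\ |\mu_1|^2\,\mathbb E\big[q_0^{1/v}\big]. \tag{9}
$$

For a single input,

$$
\Gamma=\max_{1\le k\le n}|\mu_1\cdots\mu_k|^{2/k}\,\mathbb E\big[q_0^{1/k}\big]. \tag{10}
$$

In particular, (1) is necessary and sufficient for such a single-input plant under slot Aloha.

*Proof:* We may assume that $A$ is not nilpotent. Let $FV=V$. By controllability, the map $z\mapsto(Cz,CFz,\dots,CF^{v-1}z)$ is injective from $V$ into $(CV)^v$. Hence $1/v\le s_0(V)\le1$. Together with $g(V)\le|\mu_1|^2$, this gives the upper bound in (9). A dominant eigenvector gives the lower bound.

For a single input, $s_0(V)=1/k$ and $g(V)\le|\mu_1\cdots\mu_k|^{2/k}$. By Schur's theorem, equality is attained whenever $\mu_k\ne0$. This proves (10). Substituting (3) gives (1). ∎

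The stationary number $Z$ of slots since the last success is geometric with ratio $\mathbb E[q_0]$. The condition for $k=1$ therefore says exactly that $\mathbb E|\mu_1|^{2Z}<\infty$, which is a condition on the age. By (9), it is sufficient when $v=1$. For larger $v$, the other conditions depend on how the losses divide into foreseen and unforeseen ones. The law of the sequence $G(t)$ does not record this division, so no age or run-length statistic of that sequence can decide stabilizability in general.

### C. Block Access versus Slot Access

Under mixed Aloha with private schedules, the unknown access levels of the interferers correlate the losses within a block. Theorem 2 does not apply directly, but Lemma 1 still gives a comparison. Here stabilizability is as in Definition 2, with the controller's own schedule in place of the forecast.

**Theorem 3.** Fix a realization of $\Phi$, any pair $(A,B)$, any block length $T$, and any mixed Aloha with mean access probability $\delta$. If the typical loop is stabilizable under this protocol, then it is stabilizable when the network uses slot Aloha with probability $\delta$.

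This remains true if, under mixed Aloha, the controller is told the current access levels of all interferers at the start of each block.

*Proof:* See Appendix E. ∎

The loss from block access can be severe. Under block Aloha, a controller is silent for $j$ given blocks with probability $(1-\delta)^j$. Applying Theorem 2 with a dominant eigenvector shows that $|\mu_1|^{2T}(1-\delta)<1$ is necessary, even with public schedules. If $|\mu_1|>1$ and $\delta<1$, this fails for large $T$. Thus the advantage of block access in producing runs [1], [2] does not carry over to mean-square stabilizability.

### D. Access Probability Optimization

We next ask how many loops the network can support. Let $(A_c,B_c)$ be a controllable continuous-time plant with an eigenvalue of positive real part. For slot length $\tau$, put

$$
A=e^{\tau A_c},\qquad B=\int_0^\tau e^{yA_c}\,dy\,B_c.
$$

The matrix $A$ is acyclic for all but countably many $\tau$. For a nonzero $A_c^*$-invariant subspace $V\subseteq\mathbb C^n$, let

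$$
h(V)=\frac{2\operatorname{Re}\operatorname{tr}(A_c^*|_V)}{\dim V},\qquad s(V)=\frac{\dim(B_c^*V)}{\dim V}.
$$

Let $c_0=2\pi\int_0^\infty f(r)\,r\,dr$, and call $\ell=\lambda\delta c_0$ the *load*. Define

$$
\Lambda^\star=\max_{\ell>0}\ \min_{V:\,h(V)>0}\ \frac{\ell\,\big[1-(1-p_0e^{-\ell})^{s(V)}\big]}{h(V)}. \tag{11}
$$

**Theorem 4 (Critical density).** Let $\tau\to0$ through values for which $A$ is acyclic, and let $\lambda c_0\tau\to\Lambda\in(0,\infty)$.

1. If $\Lambda<\Lambda^\star$, then under slot Aloha at a load attaining (11), the typical loop is stabilizable with probability tending to one.
2. If $\Lambda>\Lambda^\star$, this probability tends to zero under every mixed Aloha, even if its parameters depend on $\tau$.

*Proof:* See Appendix F. ∎

Under slot Aloha, the mean age of a loop is $1/(\delta p)=\lambda c_0/(\ell p)$ slots. The proof shows that $p\to p_0e^{-\ell}$ in probability, so the limiting normalized age is smallest at $\ell=1$. The next result shows that stabilizability can require a different load.

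**Proposition 1.** Suppose that the plant has one input and order $v$, and that all eigenvalues of $A_c$ have the same real part $\sigma>0$. For $v=1$, the maximizing load in (11) is $1$. For $v\ge2$, every maximizing load is strictly below $1$. If $N_o=0$, then as $v\to\infty$ the maximizing loads tend to $\ln2$, and $2\sigma v\Lambda^\star\to(\ln2)^2$.

*Proof:* See Appendix G. ∎

## IV. Numerical Results

We evaluate (1) for a controllable single-input plant with eigenvalues $1.3$, $1.25$ and $1.01$, on a link whose success probability is held at $p=15/16$. Each condition is a lower bound on $\delta$.

| Condition | Threshold for $\delta$ |
|---|---|
| $k=1$ (age) | 0.436 |
| $k=2$ | **0.513** |
| $k=3$ (whole state space) | 0.466 |
| Best controller that ignores its schedule | 0.671 |

The intermediate condition is decisive. At $\delta=0.5$, the first and third conditions hold, yet no controller can stabilize the plant. The last row is (10) with the constant forecast $1-\delta p$. At $\delta=0.6$, the plant can be stabilized by a controller that tosses its coins in advance, but not by one that ignores its schedule. These two controllers have the same age, block controllability and peak control latency in the sense of [1].

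## V. Conclusion

We obtained an exact mean-square stabilizability criterion for linear plants whose input losses are independent given a block-stationary, weakly dependent forecast. For controllable acyclic plants under slot Aloha, the age of information supplies one of its conditions, and the controllability index bounds the roots of the loss probability that appear in the others. In static Poisson networks with private schedules, slot Aloha is optimal among fixed mixtures of block and slot access, and its critical density is explicit in the fast-sampling limit.

We have not bounded the window length $N$ in Theorem 2. For block Aloha with private schedules, Theorem 3 gives a comparison but no exact threshold.

## Appendix A: Proof of Lemma 1

Let $L$ be the sum of ranges in the statement. We apply the maps $R_{q_t}$ for $t=N-1,\dots,0$, starting from $\Xi=I$. Before step $t$, the matrix is $X\Xi X^*$ with $X=F^{N-1-t}Y$, so $CX=H_t$. After the step it is $(FX)\Xi'(FX)^*$, where

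$$
\Xi'=\Xi-(1-q_t)\,\Xi H_t^*(H_t\Xi H_t^*)^\dagger H_t\Xi=\Xi^{1/2}\big(I-(1-q_t)\Pi\big)\Xi^{1/2}.
$$

Here $\Pi$ is the orthogonal projector onto the range of $\Xi^{1/2}H_t^*$. Thus $\Xi'\succeq0$.

If $\Xi\succ0$, then $\operatorname{rank}\Pi=\operatorname{rank}H_t$, so $\det\Xi'=q_t^{\operatorname{rank}H_t}\det\Xi$. If $\Xi$ is singular, both sides of this identity are zero.

Finally, suppose that $\operatorname{range}(I-\Xi)\subseteq L$. Then $\Xi L\subseteq L$. If $q_t=1$, we have $\Xi'=\Xi$. Otherwise, the range of $\Xi-\Xi'$ lies in $\Xi\operatorname{range}H_t^*\subseteq L$. In both cases $\operatorname{range}(I-\Xi')\subseteq L$. ∎

## Appendix B: Proof of Lemma 2

We use the following theorem of Schmidt [12]. Consider a complex linear recurrence sequence that is not identically zero. Suppose that its characteristic roots are nonzero and that no ratio of two distinct roots is a root of unity. Then its number of zeros is bounded by a function of its order alone.

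The eigenvalues of $F$ generate a finitely generated multiplicative group. Let $d'$ be a common multiple of $d$ and of the order of its torsion subgroup. The eigenvalues of $F^{d'}$ then generate a torsion-free group.

Fix a subspace $V$ of dimension $k\ge1$ with basis matrix $Y$, and put

$$
\bar r_i=\max_{j\ge0}\ \dim\big(CF^{i+jd'}V\big),\qquad0\le i<d'.
$$

The constants $K_1,K_2,\dots$ below do not depend on $V$, $j$ or $N$.

*1) The ranks are maximal with boundedly many exceptions.* If $\bar r_i>0$, choose a minor of size $\bar r_i$ of $CF^i(F^{d'})^jY$ that is nonzero for some $j$. By the Cauchy–Binet formula, it is a linear function of the $j$th power of $\bigwedge^{\bar r_i}F^{d'}$. As a function of $j$, it is therefore a linear recurrence of order at most $2^n$. Its roots lie in the torsion-free group above, so Schmidt's theorem applies. Taking the union over $i$, we find that all but at most $K_1$ values of $j$ satisfy

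$$
\dim\big(CF^{i+jd'}V\big)=\bar r_i\qquad\text{for all }0\le i<d'. \tag{12}
$$

*2) There is a periodic subspace with the same growth and no larger ranks.* Let $M=\bigwedge^kF^{d'}$, and let $\omega\in\bigwedge^k\mathbb C^n$ be a unit Plücker vector of $V$. Then $J_{jd'}(V)=\|M^j\omega\|$.

Decompose $\omega$ along the generalized eigenspaces of $M$. Let $\nu>0$ be the largest modulus of an eigenvalue whose component is nonzero. The Jordan form of the invertible matrix $M$ gives

$$
J_{jd'}(V)\le K_2\,(j+1)^{K_2}\,\nu^j. \tag{13}
$$

Let $\mathcal E$ be the sum of the generalized eigenspaces for the eigenvalues of modulus $\nu$. Let $\mathcal X$ be the set of $k$-dimensional subspaces $U$ such that

$$
\dim\big(CF^{i+jd'}U\big)\le\bar r_i\qquad\text{for all }0\le i<d',\ j\ge0.
$$

These conditions are the vanishing of minors, so $\mathcal X$ is a closed algebraic subset of the projective space $\mathbf P(\bigwedge^k\mathbb C^n)$. It contains $V$, and $M$ maps it into itself.

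The component of $M^j\omega$ in $\mathcal E$ has norm at least $\nu^j$ divided by a polynomial in $j$, because $(M|_{\mathcal E})^{-1}$ has spectral radius $1/\nu$. The other components are exponentially smaller. Hence every limit point of the sequence $F^{jd'}V$ lies in $\mathcal X\cap\mathbf P(\mathcal E)$. By compactness, this set is nonempty.

We now use a standard flag argument. Choose a complete $M$-invariant flag $0=\mathcal E_0\subset\mathcal E_1\subset\dots\subset\mathcal E$. Let $l$ be the least index for which $\mathcal Y=\mathcal X\cap\mathbf P(\mathcal E_l)$ is nonempty. Then $\mathcal Y$ misses the hyperplane $\mathbf P(\mathcal E_{l-1})$ of $\mathbf P(\mathcal E_l)$. A complex projective variety of positive dimension meets every hyperplane, so $\mathcal Y$ is finite. Since $M$ permutes $\mathcal Y$, there are $V'\in\mathcal Y$ and $m\ge1$ with $F^{md'}V'=V'$.

By the choice of $d$, distinct eigenvalues of $F^d$ have distinct $(md'/d)$th powers. They are also nonzero. Hermite interpolation of local branches of the root therefore expresses $F^d$ as a polynomial in $F^{md'}$. It follows that $V'$ is periodic. Its Plücker vector is an eigenvector of $M$ in $\mathcal E$, and $V'\in\mathcal X$. Thus

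$$
\nu^{2/k}=g(V')^{d'},\qquad\dim(CF^iV')\le\bar r_i\quad(0\le i<d'). \tag{14}
$$

*3) The estimate.* Let $N$ be a multiple of $d'$, and divide the slots $0,\dots,N-1$ into windows of length $d'$. By (12) and (14), in all but at most $K_1$ windows we have

$$
\dim(CF^{N-1-t}V)/k\ \ge\ s_t(V').
$$

Since $q_t\le1$, we may replace the exponents in (7) by $s_t(V')$ in these windows and discard the factors in the exceptional windows. The remaining slots form at most $K_1+1$ intervals whose endpoints are multiples of $d'$. Their lengths $N_1,N_2,\dots$ have a sum between $N-K_1d'$ and $N$. Assumption 1 gives

$$
\mathbb E\,\Theta_N(V)\le J_N(V)^{2/k}\,c^{K_1}\prod_i\pi_{N_i}(V').
$$

Fix $\theta'\in(\Gamma,\theta)$. Since $\varphi(V')<\theta'/g(V')$, we have $\pi_{N_i}(V')\le K_3(\theta'/g(V'))^{N_i}$. The constant is uniform because $g(V')$ and $(s_t(V'))_t$ range over finite sets. Combining this with (13) and (14), we obtain

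$$
\mathbb E\,\Theta_N(V)\le K_4\,(N+1)^{K_4}\,(\theta')^N.
$$

This is at most $\theta^N$ for all large multiples $N$ of $d'$, uniformly in $V$. ∎

## Appendix C: Proof of Lemma 3

Let $\psi_k(P)=\mathbb ED_k(\mathcal R_N(P))$. This function is monotone, positively homogeneous and bounded by $\|A\|^{2N}\|P\|$.

It is also upper semicontinuous. Indeed, if $P_i\to P$ and $\eta>0$, then eventually $P_i\preceq P+\eta I$, so $\limsup_i\psi_k(P_i)\le\psi_k(P+\eta I)$. As $\eta\downarrow0$, we have $\mathcal R_N(P+\eta I)\downarrow\mathcal R_N(P)$. Dominated convergence then gives $\psi_k(P+\eta I)\to\psi_k(P)$.

For $\eta>0$, the set

$$
\{P\succeq0:\ \|P\|=1,\ \psi_k(P)-\beta D_k(P)\ge\eta\}
$$

is therefore compact. By hypothesis, it contains no matrix of rank at most $k$. So either it is empty, or $D_{k+1}$ has a positive minimum on it. Since $\psi_k$ is bounded on matrices of norm one, there is a finite $K_k(\eta)\ge0$ such that

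$$
\psi_k\le\beta D_k+\eta D_1+K_k(\eta)D_{k+1} \tag{15}
$$

on those matrices. By homogeneity, (15) holds for all $P\succeq0$.

Starting from $b_1=1$, define successively

$$
\eta_k=\frac{\varepsilon}{nb_k},\qquad b_{k+1}=1+\frac{b_kK_k(\eta_k)}{\varepsilon}.
$$

Apply (15) with $\eta=\eta_k$, multiply by $b_k$, and sum over $k$. Since $D_{n+1}=0$,

$$
\sum_{k=1}^nb_k\psi_k\le\beta\mathcal L+\varepsilon D_1+\varepsilon\sum_{k=2}^nb_kD_k=(\beta+\varepsilon)\mathcal L. \qquad∎
$$

## Appendix D: Proof of Theorem 2

*1) Necessity.* Fix a controller and a multiple $N$ of $d$. Put $P_N=I$ and $P_t=R_{q_t}(P_{t+1})$. Let $\mathcal F_t$ be the controller's information at time $t$, which includes the whole forecast. By (6) and the independence of the noise,

$$
\mathbb E\big[x(t+1)^*P_{t+1}x(t+1)\mid\mathcal F_t\big]\ge x(t)^*P_tx(t)+\operatorname{tr}(P_{t+1}W). \tag{16}
$$

Let $w_0>0$ be the least eigenvalue of $W$. The matrix $P_{N-jd}$ has the law of $\mathcal R_{jd}(I)$. Iterating (16) and using (8), we obtain

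$$
\mathbb E\|x(N)\|^2\ge w_0\sum_{t=1}^N\mathbb E\|P_t\|\ge\frac{w_0}{c}\sum_{j=0}^{N/d-1}\Gamma^{jd}.
$$

This is unbounded in $N$ if $\Gamma\ge1$.

*2) Sufficiency for invertible $A$.* If $\Gamma<1$, Theorem 1 provides a multiple $N$ of $T$ with $c\,\mathbb E\|\mathcal R_N(I)\|<1$. Consider the noise-free system

$$
\hat x(t+1)=A\hat x(t)+G(t)Bu(t).
$$

For $\varepsilon>0$, minimize $\mathbb E[\|\hat x(N)\|^2+\varepsilon\sum_{t<N}\|u(t)\|^2\mid q]$. The dynamic programming step is (6) with the added term $\varepsilon\|u\|^2$. Hence the optimal input is a real linear function of $\hat x(t)$, with gains determined by $q_0,\dots,q_{N-1}$. The optimal value is $\hat x(0)^*P^\varepsilon\hat x(0)$, where $P^\varepsilon\preceq\|A\|^{2N}I$.

Interchanging infima at each step shows that $P^\varepsilon\downarrow\mathcal R_N(I)$ as $\varepsilon\downarrow0$. We can therefore fix $\varepsilon$ so that $\kappa:=c\,\mathbb E\|P^\varepsilon\|<1$.

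Use this policy in every window of $N$ slots. At the start of the window, reset $\hat x$ to the measured state, and then update it from the acknowledgments. Within a window, $x-\hat x$ is a fixed linear combination of that window's noise. It is centered and independent of $\hat x$.

Let $X_j=\mathbb E\|x(jN)\|^2$, and let $P^\varepsilon_j$ be the value matrix of window $j$. Then

$$
X_{j+1}\le\mathbb E\Big[\|P_j^\varepsilon\|\ \mathbb E\big[\|x(jN)\|^2\mid q\big]\Big]+K\le\kappa X_j+K
$$

for a constant $K$. The second inequality is Assumption 1: the inner expectation depends only on $(q_t)_{t<jN}$, and $P^\varepsilon_j$ only on $(q_t)_{t\ge jN}$.

Thus $X_j$ is bounded. The expected input energy in window $j$ is at most $\|A\|^{2N}X_j/\varepsilon$. By (2), the states inside the windows also have bounded second moments.

*3) Sufficiency for singular $A$.* If $A$ is nilpotent, take $u=0$. Otherwise, let the columns of $U$ be a real basis of the range of $F^n$. Then $FU=UF_1$ with $F_1$ invertible. The vector $y=U^*x$ obeys (2) for the pair $(F_1^*,U^*B)$.

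Every periodic subspace of $F$ lies in the complex range of $U$. Multiplication by $U$ matches the periodic subspaces of the two pairs and preserves $g$ and $s_t$. The two growth factors are therefore equal, and part 2 bounds the second moments of $y$ and $u$.

Finally, $A^nx=(F^n)^*x$ is a linear function of $y$. So $x(t+n)$ is a linear combination, with bounded coefficients, of $y(t)$ and of $n$ inputs and noise vectors. Its second moment is bounded as well. ∎

## Appendix E: Proof of Theorem 3

Let $\bar q=1-p(\Phi)$, and let $\Gamma$ be the growth factor of the slot Aloha forecast (3), computed with $d$ a multiple of $T$. Suppose that slot Aloha cannot stabilize the loop, so that $\Gamma\ge1$. Let $V$ attain (5), and write $k=\dim V$ and $s_t=s_t(V)$. Then

$$
\Gamma^d=g(V)^d\prod_{t<d}\big(1-\delta(1-\bar q^{\,s_t})\big). \tag{17}
$$

*1) A dynamic programming bound.* Under mixed Aloha, let $\Delta_{j,b}$ be the level of interferer $j$ in block $b$, and put

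$$
\zeta_b=1-p_0\prod_j\big(1-\Delta_{j,b}f(r_j)\big).
$$

The $\zeta_b$ are i.i.d. with mean $\bar q$, and they are independent of the typical schedule $a$. Given $a$ and the levels, losses are independent. In block $b$, the loss probability $q_t$ is $\zeta_b$ if $a(t)=1$, and it is $1$ otherwise.

Fix a multiple $N$ of $d$. Let $Q_{N/T}$ be the orthogonal projector onto $V$, and define

$$
Q_b=\mathbb E\big[R_{q_{bT}}\circ\dots\circ R_{q_{(b+1)T-1}}(Q_{b+1})\ \big|\ a\big].
$$

Give the controller the levels of each block at the start of that block. Then (16) applies within block $b$, with terminal matrix $Q_{b+1}$. Moreover, $\zeta_b$ is independent of $(x(bT),a)$. Hence

$$
\mathbb E\big[x((b+1)T)^*Q_{b+1}x((b+1)T)\big]\ge\mathbb E\big[x(bT)^*Q_bx(bT)\big]+\mathbb E\operatorname{tr}(Q_{b+1}W).
$$

Iterating over $b$ gives

$$
\mathbb E\|x(N)\|^2\ge w_0\sum_{b=1}^{N/T}\mathbb ED_k(Q_b). \tag{18}
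$$

*2) Averaging over the interferers.* We show by backward induction that the range of $Q_b$ lies in $F^{N-bT}V$, and that

$$
D_k(Q_b)\ge J_{N-bT}(V)^{2/k}\prod_{t=bT}^{N-1}\bar q^{\,a(t)s_t}. \tag{19}
$$

Both statements hold for $b=N/T$. The inclusion propagates because $R_q(P)\preceq FPF^*$.

If $Q_{b+1}$ has rank below $k$, the product in (19) already vanishes at $b+1$, and there is nothing to prove. Otherwise, write $Q_{b+1}=YY^*$, where $Y$ has $k$ columns, has range $F^{N-(b+1)T}V$, and depends only on $a$. Let $X$ be the image of $Y$ under the $T$th power of $F$. Lemma 1 gives

$$
Q_b=X\,\mathbb E[\Xi\mid a]\,X^*,\qquad\det\Xi=\zeta_b^{\,r},\qquad r=k\sum_{t\in\text{block }b}a(t)s_t.
$$

Let $L$ be the sum of the ranges of the matrices $H_t^*$ over the access slots of the block. It depends only on $a$, and its dimension $l$ is at most $r$. By Lemma 1, the Hermitian matrix $\Xi$ preserves $L$ and is the identity on $L^\perp$.

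If $l=0$, then $r=0$ and $\Xi=I$. If $l\ge1$, we use Minkowski's inequality, which states that $\det^{1/l}$ is concave on positive semidefinite $l\times l$ matrices. Applying it on $L$, and then applying Jensen's inequality with $r/l\ge1$, gives

$$
\big(\det\mathbb E[\Xi\mid a]\big)^{1/l}\ge\mathbb E\big[\zeta_b^{\,r/l}\mid a\big]\ge\bar q^{\,r/l}.
$$

In both cases $D_k(Q_b)^k\ge\det(X^*X)\,\bar q^{\,r}$. Since $D_k(Q_{b+1})^k=\det(Y^*Y)$ and volume expansions multiply along the orbit of $V$, this proves (19).

*3) Averaging over the typical schedule.* Let $\Delta$ be the typical controller's level in a block. With products over the slots of that block,

$$
\mathbb E\prod_t\bar q^{\,a(t)s_t}=\mathbb E\prod_t\big(1-\Delta(1-\bar q^{\,s_t})\big)\ge\prod_t\big(1-\delta(1-\bar q^{\,s_t})\big).
$$

This is Chebyshev's association inequality, since all factors are nonnegative and nonincreasing in $\Delta$.

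Blocks are independent. By (17) and (19), we get $\mathbb ED_k(Q_b)\ge\Gamma^{N-bT}\ge1$ whenever $d$ divides $bT$. Then (18) gives $\mathbb E\|x(N)\|^2\ge w_0N/d$. So the loop is not stabilizable under mixed Aloha either. ∎

## Appendix F: Proof of Theorem 4

For small $\tau$, the matrices $A^*$ and $A_c^*$ are polynomials in each other, so they have the same invariant subspaces. The matrix $\int_0^\tau e^{yA_c^*}dy$ is invertible and preserves each of them. Taking $d=1$, we obtain $g(V)=e^{\tau h(V)}$ and $s_0(V)=s(V)$. Controllability gives $s(V)>0$.

Under slot Aloha with $\delta>0$, we have $p>0$ almost surely. The subspaces with $h(V)\le0$ then satisfy $g\varphi<1$ automatically. By Theorem 2, the loop is stabilizable exactly when

$$
\ell\,\big[1-(1-p)^{s(V)}\big]>\lambda c_0\big(1-e^{-\tau h(V)}\big)\qquad\text{for all }V\text{ with }h(V)>0. \tag{20}
$$

This equivalence also holds for $\delta=0$, when both statements fail. There are finitely many distinct conditions in (20), and their right-hand sides tend to $\Lambda h(V)$. The function maximized in (11) is continuous and tends to zero as $\ell\to0$ and as $\ell\to\infty$, so its maximum is attained.

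The probability generating functional of $\Phi$, together with $0\le f\le1$, gives

$$
\mathbb E\,p=p_0e^{-\ell},\qquad\mathbb E\,p^2=p_0^2\exp\Big(-2\pi\lambda\int_0^\infty(2\delta f-\delta^2f^2)\,r\,dr\Big)\le p_0^2e^{-2\ell+\delta\ell}.
$$

If $\ell$ tends to a finite limit $\ell_\infty$, then $\delta=\ell/(\lambda c_0)\to0$. Hence $p\to p_0e^{-\ell_\infty}$ in probability. Holding $\ell$ at a maximizer of (11) proves part 1.

For part 2, Theorem 3 allows us to consider only slot Aloha, with an arbitrary $\delta=\delta(\tau)$. Every sequence $\tau\to0$ has a subsequence along which $\ell$ converges in $[0,\infty]$.

If the limit is finite, then for some $V$ the left side of (20) converges in probability to a number at most $\Lambda^\star h(V)<\Lambda h(V)$. If the limit is infinite, the left side is at most $\ell p$, whose mean $p_0\ell e^{-\ell}$ tends to zero. In both cases the probability of (20) tends to zero. ∎

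## Appendix G: Proof of Proposition 1

Here $h(V)=2\sigma$ and $s(V)=1/\dim V$. The minimum in (11) is attained at $V=\mathbb C^v$, so

$$
2\sigma\Lambda^\star=\max_{\ell>0}\ \ell\,\phi(p_0e^{-\ell}),\qquad\phi(y)=1-(1-y)^{1/v}.
$$

With $y=p_0e^{-\ell}$, the logarithmic derivative of the objective is $1/\ell-y\phi'(y)/\phi(y)$. For $v=1$ this is $1/\ell-1$, so the maximizer is $1$. For $v\ge2$, the function $\phi$ is strictly convex and $\phi(0)=0$. Hence $y\phi'(y)>\phi(y)$, and the derivative is negative for all $\ell\ge1$.

Now let $p_0=1$. As $v\to\infty$, the function $v\ell\phi(e^{-\ell})$ increases to

$$
-\ell\ln(1-e^{-\ell})=\ln y\,\ln(1-y).
$$

All these functions extend continuously by zero to $\ell=0$ and $\ell=\infty$. By Dini's theorem, the convergence is uniform.

The derivative of $\ln y\,\ln(1-y)$ has the sign of $(1-y)\ln(1-y)-y\ln y$. This expression is strictly concave on $(0,1/2)$ and vanishes at both endpoints, so it is positive there. By symmetry, the limit function has its unique maximum $(\ln2)^2$ at $y=1/2$, that is, at $\ell=\ln2$. Uniform convergence gives both limits in the statement. ∎
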